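\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EE}{\mathbb E}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\begin{document}
\title{\Large\bf A necessary and sufficient condition for uniform V-cycle convergence for diffusion problems with arbitrary scalar coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider weak Galerkin (WG) and conforming linear discretizations of diffusion problems on nested quasi-uniform meshes in two and three dimensions. The coefficient has bounded anisotropy and is comparable on each finest element to a positive number; these numbers are arbitrary. We prove that the standard V-cycle with pointwise Gauss--Seidel smoothing converges uniformly if and only if a weighted two-level approximation property holds uniformly for all the coarse spaces. The bound does not depend on the number of levels. No doubling, Muckenhoupt, connectedness or thickness condition is needed, and the approximation property need not hold locally. We also prove that the diagonally scaled BPX preconditioner is uniformly conditioned if and only if this property and a weighted inverse inequality both hold.
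\end{abstract}

\section{Introduction}
On a bounded polyhedral domain $\Omega\subset\mathbb R^d$, $d=2,3$, we study the problem
\begin{equation}\label{problem}
-\operatorname{div}(\bm a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
The symmetric positive definite tensor $\bm a$ is comparable to a scalar weight $w$. The weight may have any contrast and may vary on every scale down to the mesh size.

The weak Galerkin (WG) method of Wang and Ye \cite{WY} approximates \eqref{problem} by separate polynomials on elements and faces. Li and Xie \cite{LX} reduced the solution of the WG system to that of a conforming linear element system; see also \cite{CWWY}. Their two-level estimate needs no elliptic regularity, but it depends on the bounds of $\bm a$ and on the convergence rate of the inner solver. In their experiments, replacing the exact inner solver by a V-cycle leaves the iteration counts almost unchanged. This suggests a question: for which coefficients does two-level convergence already imply V-cycle convergence?

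The regularity-free theory of Bramble, Pasciak, Wang and Xu \cite{BPWX} starts from stable approximation by each coarse space and gives the rate $1-c/L$ for $L$ levels. For uniformly elliptic problems the factor $L$ was removed, both for the V-cycle and for the BPX preconditioner \cite{BPX}, by means of multilevel norm equivalences in $H^1$ \cite{BP,DK,Os94}. These are not available for a general weight. Jumps resolved by the coarsest mesh are studied in \cite{DSW,Os99,XZhu}. Unresolved jumps are treated with local weighted Poincar\'e inequalities in \cite{PS,SVZ}. A uniform norm equivalence for Muckenhoupt $A_1$ weights in the plane is proved in \cite{GSS}. For $A_2$ weights, Chen, Nochetto, Ot\'arola and Salgado \cite{CNOS} obtained a V-cycle bound that depends on $L$, and suggested that this dependence may be unavoidable. For general matrix hierarchies, optimality of the two-grid methods between consecutive levels does not by itself carry over to the V-cycle \cite{NN}.

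This paper answers the question for all scalar weights. Let $V_0\subset\dots\subset V_L$ be the linear element spaces on nested quasi-uniform meshes of sizes $h_k$. Let $C_A$ be the least constant such that, for every function $u$ of the finest discrete space,
\[
\min_{v\in V_k}\big(\norm{u-v}_A^2+h_k^{-2}\norm{u-v}_{h}^2\big)\le C_A\norm{u}_A^2,\qquad 0\le k\le L .
\]
Here $\norm{\cdot}_A$ is the energy norm and $\norm{\cdot}_h$ is the weighted $L^2$ norm. Write the contraction number of the V-cycle as $1-1/K$. Theorem \ref{thm-V} states that
\[
c\,C_A\le K\le F(C_A),
\]
where $c>0$ and the finite function $F$ are independent of $w$ and $L$. Theorem \ref{thm-BPX} gives the corresponding characterization for BPX, which also requires a weighted inverse inequality. Both theorems assume bounded anisotropy (Assumption \ref{ass}). The function $F$ produced by the proof grows rapidly, and we do not claim that it is sharp.

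The result is a self-improvement statement in the spirit of Keith and Zhong \cite{KZ}, although their theorem is not used. Three devices are adapted from analysis. The interpolation by resolvents in Lemma \ref{lem-square} is modelled on Culiuc and Treil's proof of the matrix weighted Carleson embedding theorem \cite{CT}. Random dyadic grids replace the doubling property, as in \cite{NTV}. Oscillating exponentials localize a global inequality, as in the theory of Dirichlet forms \cite{LJ}.

Section \ref{sec-WG} describes the discretizations. Section \ref{sec-dec} constructs a stable multilevel decomposition. Section \ref{sec-alg} defines the algorithms and proves the two characterizations, and Section \ref{sec-ex} gives examples. Two lemmas are proved in the appendices.

\section{Weak Galerkin finite element method}\label{sec-WG}
\subsection{Preliminaries and notation}
Let $\mathcal T_0,\dots,\mathcal T_L$, $L\ge1$, be nested conforming simplicial meshes of $\Omega$, and put $h_j=2^{-j}h_0$ for $j\in\mathbb Z$. Each $T\in\mathcal T_j$ has diameter at most $h_j$ and contains a ball of radius $c_0h_j$. Let $V_j\subset H^1_0(\Omega)$ be the continuous piecewise linear functions on $\mathcal T_j$. We assume $V_0\ne\{0\}$ and $V_{L-1}\ne V_L$. We denote by $\mathcal N_j$ the vertices of $\mathcal T_j$, by $\mathcal N_j^0$ the interior ones, and by $\mathcal I_j$ the nodal interpolation. A vertex $z\in\mathcal N_j$ has the hat function $\phi_z$ with support $\omega_z$; the level will be clear from the context.

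Let $\bm W(T)$ be the space of discrete gradients on $T\in\mathcal T_L$, specified in Subsection \ref{sub-WG}. It contains the constant vectors.
\begin{assumption}\label{ass}
There are $\Lambda\ge1$ and numbers $w_T>0$ such that
\[
w_T\int_T|\bm q|^2\le\int_T\bm a\bm q\cdot\bm q\le\Lambda w_T\int_T|\bm q|^2,\qquad\forall\bm q\in\bm W(T),\ T\in\mathcal T_L .
\]
\end{assumption}
This assumption is in force throughout. The notation $x\lesssim y$ means $x\le Cy$, and $x\sim y$ means $x\lesssim y\lesssim x$. Unless stated otherwise, $C$ depends only on the \emph{structural constants}: $d$, $c_0$, $\Lambda$, the degree and reference bases of the WG method, and the number of smoothing sweeps. It never depends on $L$ or on the numbers $w_T$.

Put $w|_T=w_T$ and $d\mu=w\,dx$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\mu)$, and $\norm{\cdot}_X$ for the norm over a set $X$. Let $\bar{\bm a}$ be the elementwise mean of $\bm a$ on $\mathcal T_L$. We equip $H=L^2(\Omega)^d$ with the inner product
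\[
\ip{M,M'}=\int_\Omega\bar{\bm a}M\cdot M'\,dx,\qquad\text{so that}\quad\norm M^2\le\ip{M,M}\le\Lambda\norm M^2 .
\]
For $v\in V_L$ put $\norm v_A^2=\ip{\nabla v,\nabla v}$. For $v\in V_j$ and $M\in H$ define the diagonal norm and the residual norm by
\[
\tn v_j^2=h_j^{-2}\sum_{z\in\mathcal N_j^0}\mu(\omega_z)v(z)^2,\qquad
R_j(M)^2=\sum_{z\in\mathcal N_j^0}\frac{h_j^2\ip{M,\nabla\phi_z}^2}{\mu(\omega_z)}
=\sup_{0\ne v\in V_j}\frac{\ip{M,\nabla v}^2}{\tn v_j^2}.
\]
We write $R_j(M;X)$ when the sum is restricted to $\omega_z\subset X$. Shape regularity gives $\norm{\phi_z}_A\sim\tn{\phi_z}_j$ and
\begin{equation}\label{b1}
\norm{\nabla v}+h_j^{-1}\norm v\lesssim\tn v_j,\qquad R_j(M)\lesssim\norm M,\qquad R_j(M)\lesssim R_{j+1}(M).
\end{equation}
For the last estimate, note that $\tn v_{j+1}\lesssim\tn v_j$ on $V_j$, because $\omega_{z'}\subset\omega_z$ whenever $z\in\mathcal N_j$, $z'\in\mathcal N_{j+1}$ and $\phi_z(z')>0$.

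Let $m_z(u)$ be the $\mu$-mean of $u$ over $\omega_z$ if $z\in\mathcal N_j^0$, and $m_z(u)=0$ if $z\in\partial\Omega$. Define
\[
\Pi_ju=\sum_{z\in\mathcal N_j}m_z(u)\phi_z,\qquad\osc_j(u)^2=h_j^{-2}\sum_{z\in\mathcal N_j}\norm{u-m_z(u)}_{\omega_z}^2 .
\]
Since $\sum_z\phi_z=1$, we have, for $T\in\mathcal T_j$,
\begin{equation}\label{b2}
\norm{\nabla\Pi_ju}_T+h_j^{-1}\norm{u-\Pi_ju}_T\lesssim h_j^{-1}\sum_{z\in\mathcal N_j\cap T}\norm{u-m_z(u)}_T .
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{b3}
\tn{\Pi_ju}_j+\osc_j(u)\lesssim h_j^{-1}\norm u .
\end{equation}
If $v\in V_j$, then $|v(x)-v(z)|\le h_j|\nabla v(x)|$ on $\omega_z$. Hence
\begin{equation}\label{b4}
\norm{v-m_z(v)}_{\omega_z}+\mu(\omega_z)^{1/2}|v(z)-m_z(v)|\lesssim h_j\norm{\nabla v}_{\omega_z}.
\end{equation}
Finally, for $v\in V_j$ and a Lipschitz function $\eta$,
\begin{equation}\label{b5}
|\nabla\mathcal I_j(\eta v)-\eta\nabla v|\lesssim\operatorname{Lip}(\eta)\max_T|v|\quad\text{on }T\in\mathcal T_j .
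\end{equation}
All of these estimates hold for every weight.

\subsection{Weak Galerkin formulation}\label{sub-WG}
We use the two families considered in \cite{WY,LX}:
\begin{description}
\item[Type 1.] $V(T)=P_r(T)$, $M(F)=P_r(F)$, $\bm W(T)=P_r(T)^d+\bm xP_r(T)$, $r\ge0$;
\item[Type 2.] $V(T)=P_{r-1}(T)$, $M(F)=P_r(F)$, $\bm W(T)=P_r(T)^d$, $r\ge1$.
\end{description}
The space $W_h$ consists of the pairs $u=(u^i,u^b)$ with $u^i|_T\in V(T)$ on the elements of $\mathcal T_L$, $u^b|_F\in M(F)$ on its faces, and $u^b=0$ on $\partial\Omega$. The weak gradient $\nabla_hu|_T\in\bm W(T)$ is determined by
\[
\int_T\nabla_hu\cdot\bm q=-\int_Tu^i\operatorname{div}\bm q+\int_{\partial T}u^b\,\bm q\cdot\bm n,\qquad\forall\bm q\in\bm W(T).
\]
The discrete solution satisfies $a_h(u,v):=\int_\Omega\bm a\nabla_hu\cdot\nabla_hv=\int_\Omega fv^i$ for all $v\in W_h$. We put
\[
\norm u_A^2=a_h(u,u),\qquad\norm u_h^2=\sum_{T\in\mathcal T_L}w_T\Big(\int_T|u^i|^2+h_L\int_{\partial T}|u^b|^2\Big).
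\]

Elementwise and facewise $L^2$ projection defines a map $I_h:V_L\to W_h$ with $\nabla_hI_hv=\nabla v$ \cite[Remark 4.1]{LX}. An affine function is determined by its face means, so $\norm{I_hv}_h\sim\norm v$. We therefore identify $V_L$ with a subspace of $W_h$.

We call the nodal basis of $W_h$, obtained from fixed reference bases, the basis of \emph{level $L+1$}. For $j\le L$, the basis of level $j$ consists of the hat functions of $V_j$. If $u=\sum_iu_i$ is the expansion in the basis of level $L+1$, the elementwise estimates of \cite[Lemma 3.2]{LX}, multiplied by $w_T$, give
\begin{equation}\label{wg}
\sum_i\norm{u_i}_A^2\sim h_L^{-2}\norm u_h^2 .
\end{equation}

The \emph{conforming case} is treated at the same time. There $W_h=V_L$, $\bm W(T)=\mathbb R^d$ and $\norm\cdot_h=\norm\cdot$, and level $L+1$ is absent. In both cases we define
\begin{align}
C_A&=\max_{0\le k\le L}\ \sup_{0\ne u\in W_h}\ \min_{v\in V_k}\frac{\norm{u-v}_A^2+h_k^{-2}\norm{u-v}_h^2}{\norm u_A^2},\label{CA}\\
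C_I&=\max_{0\le k\le L}\ \sup_{0\ne v\in V_k}\frac{h_k^2\norm{\nabla v}^2}{\norm v^2}.\label{CI}
\end{align}
Clearly $C_A\ge1$. By \eqref{b3} and \eqref{b4},
\begin{equation}\label{poinc}
\osc_j(u)^2\lesssim C_A\norm{\nabla u}^2,\qquad\forall u\in V_L,\ 0\le j\le L .
\end{equation}
\begin{rem}\label{rem-P}
In the conforming case, taking $v=\Pi_ku$ and using \eqref{b2} gives the converse of \eqref{poinc}. Thus
\[
C_A\sim1+\max_j\sup_{0\ne u\in V_L}\frac{\osc_j(u)^2}{\norm{\nabla u}^2}.
\]
The right side measures a weighted Poincar\'e inequality summed over the patches of one level. No inequality on an individual patch is required.
\end{rem}

\section{A stable multilevel decomposition}\label{sec-dec}
In this section and in the appendices, the hidden constants may also depend on an upper bound for $C_A$.

\subsection{Approximations with small residual}
For a general weight the inverse inequality fails on $V_j$. The following estimate takes its place.
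\begin{lem}\label{lem-inv}
For any $v\in V_j$, we have $\tn v_j\lesssim R_j(\nabla v)+h_j^{-1}\norm v$.
\end{lem}
\begin{proof}
By \eqref{b4} and \eqref{b3}, $\tn{v-\Pi_jv}_j\lesssim\norm{\nabla v}$ and $\tn{\Pi_jv}_j\lesssim h_j^{-1}\norm v$. Therefore
\begin{equation}\label{inv}
\norm v_A^2=\ip{\nabla v,\nabla(v-\Pi_jv)}+\ip{\nabla v,\nabla\Pi_jv}\lesssim\big(R_j(\nabla v)+h_j^{-1}\norm v\big)\norm{\nabla v}.
\end{equation}
It remains to use $\tn v_j\lesssim\norm{\nabla v}+h_j^{-1}\norm v$.
\end{proof}

For $0\le j<L$ define a seminorm on $V_L$ by
\begin{equation}\label{beta}
\beta_j(u)^2=\min_{v\in V_j}\big(h_j^{-2}\norm{u-v}^2+R_{j+1}(\nabla v)^2\big).
\end{equation}
Choosing $v$ as in \eqref{CA}, or $v=0$, we get
\begin{equation}\label{beta1}
\beta_j(u)\lesssim\norm{\nabla u},\qquad\beta_j(u)\le h_j^{-1}\norm u .
\end{equation}
Fix $u\in V_L$. Let $v_j$ be the minimizer in \eqref{beta}, and put
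\[
v_L=u,\qquad\beta_j=\beta_j(u)\ \ (j<L),\qquad\beta_L=\norm{\nabla u},\qquad B^2=\sum_{j=0}^L\beta_j^2 .
\]
Our goal is the estimate $B\lesssim\norm{\nabla u}$.

\begin{lem}\label{lem-v}
For $0\le k<j\le L$,
\[
\tn{v_j-v_{j-1}}_j\lesssim\beta_{j-1}+\beta_j,\qquad\norm{\nabla v_k}\lesssim\norm{\nabla u},\qquad R_j(\nabla v_k)\lesssim\beta_k+\dots+\beta_{j-1}.
\]
\end{lem}
\begin{proof}
By \eqref{b1}, $R_j(\nabla v_j)\lesssim\beta_j$ for all $j\le L$. The first two estimates follow from Lemma \ref{lem-inv}, applied to $v_j-v_{j-1}$ and to the difference between $v_k$ and the minimizer in \eqref{CA}. The third follows from the first and $R_j(\nabla v_{j-1})\le\beta_{j-1}$.
\end{proof}

Next we smooth a coarse function successively on finer levels.
\begin{lem}\label{lem-relax}
Let $0\le k<l\le L$ and $v\in V_k$. There are $c_j\in V_j$, $k<j\le l$, such that $x=v+\sum_jc_j$ and $Z^2=\sum_j\tn{c_j}_j^2$ satisfy
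\[
\norm x_A^2+2Z^2\le\norm v_A^2,\qquad\norm{x-v}\lesssim h_kZ,\qquad\sum_{j=k}^{l-1}\beta_j(x)^2\lesssim Z^2 .
\]
\end{lem}
\begin{proof}
Put $x_k=v$ and $x_j=x_{j-1}+c_j$, where $c_j$ minimizes $\norm{x_{j-1}+c}_A^2+\tn c_j^2$ over $c\in V_j$. The optimality condition gives
\[
R_j(\nabla x_j)=\tn{c_j}_j,\qquad\norm{x_{j-1}}_A^2=\norm{x_j}_A^2+2\tn{c_j}_j^2+\norm{c_j}_A^2 .
\]
This proves the first estimate. By \eqref{b1},
\[
R_{j+1}(\nabla x_j)+h_j^{-1}\norm{x-x_j}\lesssim\sum_{i=j+1}^l2^{j-i}\tn{c_i}_i,\qquad k\le j<l,
\]
which proves the other two.
\end{proof}

By \eqref{beta1}, a sum of $N$ of the numbers $\beta_j(\zeta)^2$ is $O(N)\norm{\nabla\zeta}^2$. For consecutive levels the growth is in fact sublinear.
\begin{lem}\label{lem-sub}
For every integer $m\ge2$ there is $C_m\ge1$, depending only on $m$, such that
\[
\sum_{j=k}^{l-1}\beta_j(\zeta)^2\lesssim\Big(\frac{l-k}m+C_m\Big)\norm{\nabla\zeta}^2,\qquad\forall\zeta\in V_L,\ 0\le k<l\le L .
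\]
The hidden constant does not depend on $m$.
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{app-sub}.
\end{proof}

The next lemma draws a local conclusion from the global inequality \eqref{poinc}.
\begin{lem}\label{lem-loc}
There are an integer $n$ and a constant $C_*$, with $1\le n,C_*\lesssim1$, for which the following holds. Let $0\le k\le L-n$, $g\in V_k$ and $\psi_{k+1},\dots,\psi_{k+n}\in V_L$. Let $U\subset\Omega$ be measurable, and put $U^+=\{x\in\overline\Omega:\dist(x,U)\le5h_k\}$. Then
\[
\norm{\nabla g}_U^2\le\frac18\norm{\nabla g}_{U^+}^2+C_*\sum_{j=k+1}^{k+n}\Big(R_j(\nabla g;U^+)^2+\norm{\nabla(g-\psi_j)}_{U^+}^2+h_j^{-2}\norm{\psi_j}_{U^+}^2\Big).
\]
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{app-loc}.
\end{proof}

\subsection{Local energies on a random grid}
Let $\tau$ be uniformly distributed in $[0,h_0)^d$, and let $\EE$ denote expectation with respect to $\tau$. The \emph{cubes} of level $k$ are the sets $\tau+h_k(p+[0,1)^d)$, $p\in\mathbb Z^d$. Let $\Gamma_k$ be the union of their boundaries, and put
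\[
\Omega_k=\{x\in\Omega:\dist(x,\Gamma_k)>h_k/32\}.
\]
A \emph{box} of level $k\le L$ is the union of the elements of $\mathcal T_L$ whose barycenters lie in one cube of level $k$. It has diameter at most $4h_k$. If $k<L$, it is the union of at most $2^d$ boxes of level $k+1$.

Let $N_k$ be the span of those hat functions of $V_L$ whose support lies in a single box of level $k$. Then $N_{k+1}\subset N_k$. Moreover, $N_k$ contains every interior hat function, of any level, whose support misses $\Gamma_k$. For $M\in H$ define
\begin{equation}\label{q}
q_k(M)=\min_{\psi\in N_k}\Big(\ip{M-\nabla\psi,M-\nabla\psi}+h_k^{-2}\norm\psi^2\Big),\qquad\dot q_k=q_{k+1}-q_k .
\end{equation}
Let $\Psi_kM$ be the minimizer, and put $S_kM=M-\nabla\Psi_kM$. Then $S_k$ is self-adjoint on $H$, $q_k(M)=\ip{S_kM,M}$, and $0\le S_k\le S_{k+1}\le I$. Inserting $\Psi_{k+1}M$ in the functional of level $k$ gives
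\[
\dot q_k(M)\ge h_k^{-2}\big(\norm{\Psi_{k+1}M-\Psi_kM}^2+3\norm{\Psi_{k+1}M}^2\big)\ge\tfrac12h_k^{-2}\norm{\Psi_kM}^2 .
\]
Hence, by the optimality condition in \eqref{q},
\begin{equation}\label{div}
|\ip{S_kM,\nabla\varphi}|=h_k^{-2}|(\Psi_kM,\varphi)|\lesssim\dot q_k(M)^{1/2}h_k^{-1}\norm\varphi,\qquad\forall\varphi\in N_k .
\end{equation}

Let $E_k$ be the orthogonal projection of $H$ onto the span of the fields $1_Q\nabla v$, where $Q$ is a box of level $k$ and $v\in V_k$. The ranges of the $E_k$ increase with $k$. Put
\[
G_k=E_kS_kE_k,\qquad 0\le G_k\le I .
\]
The operators $S_k$, $E_k$ and $G_k$ commute with multiplication by $1_Q$ for every box $Q$ of level $k$. On each such box the rank of $G_k$ is bounded by a structural constant.

\begin{lem}\label{lem-square}
Let $\chi\in C^\infty[0,1]$, $M\in H$ and $Y_k=\chi(G_k)E_kS_kM$. Then
\begin{equation}\label{square}
\sum_{k=0}^{L-1}\Big(\norm{Y_{k+1}-Y_k}^2+\dot q_k(Y_k)\Big)\le C_\chi\norm M^2,
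\end{equation}
where $C_\chi$ depends only on $\chi$ and the structural constants.
\end{lem}
\begin{proof}
We first take $\chi(t)=\chi_i(t):=(1+i-t)^{-1}$ with an integer $i\ge1$. Put $s=1/i$ and
\[
J_k(y)=\ip{y-sM,y-sM}+s\ip{(I-S_k)(y+M),y+M}.
\]
The minimizer of $J_k$ over the range of $E_k$ solves $(1+s-sG_k)y=sE_kS_kM$, so it equals $Y_k$. Since $Y_k$ also lies in the range of $E_{k+1}$,
\begin{align*}
J_k(Y_k)&=J_{k+1}(Y_k)+s\,\dot q_k(Y_k+M)\\
&\ge J_{k+1}(Y_{k+1})+\norm{Y_{k+1}-Y_k}^2+s\,\dot q_k(Y_k+M).
\end{align*}
We sum over $k$ and use $J_L\ge0$, $J_0(Y_0)\le J_0(0)\le2\Lambda\norm M^2$ and $\sum_k\dot q_k(M)\le\Lambda\norm M^2$. This proves \eqref{square} for $\chi_i$. Denote the corresponding fields by $Y_k^{(i)}$.

Now let $\chi$ be arbitrary, and let $Q$ be a box of level $k$. Let $\Sigma_Q\subset[0,1]$ be the union of the spectra of $G_k$ and $G_{k+1}$ on the fields supported in $Q$. It has at most $n_*$ points, where $n_*$ is a structural constant. Put $p_0(t)=\prod_{i=1}^{n_*}(1+i-t)$, and let $p$ be the Lagrange interpolant of $\chi p_0$ on $\Sigma_Q$. Divided differences are bounded by derivatives. By Newton's formula, the coefficients of $p$ are therefore bounded independently of $\Sigma_Q$. Since $\deg p<n_*$, the partial fraction expansion of $p/p_0$ gives
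\[
\chi=\sum_{i=1}^{n_*}\alpha_i\chi_i\quad\text{on }\Sigma_Q,
\]
with $|\alpha_i|$ bounded in terms of $\chi$ and $n_*$. Consequently, on $Q$,
\[
Y_k=\sum_i\alpha_iY_k^{(i)},\qquad Y_{k+1}=\sum_i\alpha_iY_{k+1}^{(i)},
\]
with the same coefficients in both sums. The $k$th term of \eqref{square} is a sum of nonnegative quadratic forms over the boxes of level $k$. It is thus bounded by a constant times the sum of the $k$th terms for $\chi_1,\dots,\chi_{n_*}$, and the first part applies.
\end{proof}

\subsection{The main estimate}
We compare $\nabla v_k$ with fields whose increments are controlled by $\norm{\nabla u}$ alone.
\begin{lem}\label{lem-y}
There are fields $y_0,\dots,y_L\in H$ and numbers $t_0,\dots,t_{L-1}\ge0$, depending on $\tau$, such that
\begin{gather}
\norm{y_{k+1}-y_k}\le t_k,\qquad\sum_kt_k^2\lesssim\norm{\nabla u}^2,\label{y1}\\
|\ip{y_k,\nabla\varphi}|\lesssim(t_k+\dots+t_{j-1})\tn\varphi_j,\qquad\forall\varphi\in V_j\cap N_k,\ k<j\le L,\label{y2}\\
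\EE\sum_{k=0}^L\norm{\nabla v_k-y_k}_{\Omega_k}^2\lesssim B^2 .\label{y3}
\end{gather}
\end{lem}
\begin{proof}
Take $n$ and $C_*$ from Lemma \ref{lem-loc}, and put $c=(32n\Lambda C_*)^{-1}$. Fix $\chi\in C^\infty[0,1]$ with $t^2\chi(t)=1$ for $t\ge c$. Define
\[
\xi_k=\chi(G_k)E_kS_k\nabla u,\qquad\sigma_k=S_k\xi_k,\qquad y_k=G_k\xi_k=E_k\sigma_k,
\]
\[
t_k^2=\norm{y_{k+1}-y_k}^2+\norm{\xi_{k+1}-\xi_k}^2+\dot q_k(\xi_k),\qquad t_L=0 .
\]
Lemma \ref{lem-square}, applied to $\chi(t)$ and to $t\chi(t)$, gives \eqref{y1}.

Since $0\le S_{k+1}-S_k\le I$, we have $\norm{(S_{k+1}-S_k)\xi_k}^2\le\dot q_k(\xi_k)$. Thus $\norm{\sigma_{k+1}-\sigma_k}\lesssim t_k$. If $\varphi\in V_j$, then $E_j\nabla\varphi=\nabla\varphi$, and so
\[
\ip{y_k,\nabla\varphi}=\ip{y_k-y_j,\nabla\varphi}+\ip{\sigma_j-\sigma_k,\nabla\varphi}+\ip{\sigma_k,\nabla\varphi}.
\]
Together with \eqref{div} and \eqref{b1}, this proves \eqref{y2}. We prove \eqref{y3} in three steps.

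\emph{Step 1.} Put $r_k^2=q_k(\nabla(u-v_k))$ and $\delta_j=v_j-v_{j-1}$. Let $j>k$. To estimate $q_k(\nabla\delta_j)$, take for $\psi$ in \eqref{q} the sum of the nodal components of $\delta_j$ whose supports miss $\Gamma_k$. This gives
\[
q_k(\nabla\delta_j)\lesssim h_j^{-2}\sum_{\omega_z\cap\Gamma_k\ne\emptyset}\mu(\omega_z)\delta_j(z)^2+4^{k-j}\tn{\delta_j}_j^2 .
\]
A patch of level $j$ meets $\Gamma_k$ with probability $\lesssim2^{k-j}$. Hence $(\EE r_k^2)^{1/2}\lesssim\sum_{j>k}2^{(k-j)/2}\tn{\delta_j}_j$. By Lemma \ref{lem-v} and \eqref{y1}, the numbers $b_k=\beta_k+t_k+r_k$ satisfy
\begin{equation}\label{bk}
\EE\sum_{k=0}^Lb_k^2\lesssim B^2 .
\end{equation}

\emph{Step 2.} Put $D_k=\nabla v_k-y_k$ and $D_k^0=(I-G_k^2\chi(G_k))\nabla v_k$. As $E_k\nabla v_k=\nabla v_k$,
\[
D_k-D_k^0=-G_k\chi(G_k)E_kS_k\nabla(u-v_k),\qquad\text{so}\quad\norm{D_k-D_k^0}\lesssim r_k .
\]
It follows that
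\begin{equation}\label{DD}
\norm{D_k-D_j^0}\lesssim b_k+\dots+b_j,\qquad j\ge k .
\end{equation}
The field $D_j^0$ lies in the range of $E_j$ and in the spectral subspace of $G_j$ for $[0,c]$. The same is true of $1_XD_j^0$ if $X$ is a union of boxes of level $j$. Thus $q_j(1_XD_j^0)\le c\Lambda\norm{D_j^0}_X^2$, and
\begin{equation}\label{low}
q_j(1_XD_k)\le4c\Lambda\norm{D_k}_X^2+6\Lambda\norm{D_k-D_j^0}_X^2 .
\end{equation}

\emph{Step 3.} Fix $k$ and put $U_i=\{x\in\Omega:\dist(x,\Gamma_k)>16h_i\}$, so that $U_{k+9}=\Omega_k$. Let $k+9\le i\le L-n$, and let $U$ be the part of $U_i$ in one cube of level $k$. On the corresponding box, $D_k=\nabla g$ for some $g\in V_k\subset V_i$. We apply Lemma \ref{lem-loc} on level $i$ to $g$ and $U$.

For $i<j\le i+n$, let $X_j$ be the union of the boxes of level $j$ that meet $U^+$. It lies within distance $7h_i$ of $U$. Up to a null set, it is therefore contained in the part of $U_{i+1}$ in the same cube, where $D_k=\nabla g$. With $\psi_j=\Psi_j(1_{X_j}D_k)$ we have
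\[
\norm{\nabla(g-\psi_j)}_{U^+}^2+h_j^{-2}\norm{\psi_j}_{U^+}^2\le q_j(1_{X_j}D_k).
\]
The hat functions that enter $R_j(\nabla g;U^+)$ belong to $N_k$. By Lemma \ref{lem-v} and \eqref{y2}, the sum of $R_j(\nabla g;U^+)^2$ over the cubes is $\lesssim(b_k+\dots+b_{j-1})^2$. Summing the conclusion of Lemma \ref{lem-loc} over the cubes, and using \eqref{DD}, \eqref{low} and the choice of $c$, we obtain
\[
\norm{D_k}_{U_i}^2\le\tfrac14\norm{D_k}_{U_{i+1}}^2+C(b_k+\dots+b_{i+n})^2 .
\]
Iteration gives
\[
\norm{D_k}_{\Omega_k}^2\lesssim\sum_{i=k+9}^{L-n}4^{k-i}(b_k+\dots+b_{i+n})^2+4^{k-L}\norm{D_k}^2 .
\]
This holds trivially if $k+9>L-n$. Since $\norm{D_k}\lesssim\norm{\nabla u}\le B$, summation over $k$ and \eqref{bk} yield \eqref{y3}.
\end{proof}

In the next estimate it is essential that the coefficient of $B^2$ does not depend on $N$.
\begin{lem}\label{lem-window}
Let $N\ge5$. For $0\le k<L-N$, let $x^k$ and $Z_k$ be given by Lemma \ref{lem-relax} with $v=v_k$ and $l=k+N$. Then, with a constant independent of $N$,
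\[
\sum_{0\le k<L-N}\Big(Z_k^2+\norm{\nabla(v_{k+N}-x^k)}^2\Big)\lesssim B^2+N^3\norm{\nabla u}^2 .
\]
\end{lem}
\begin{proof}
Put $\varepsilon_k^2=\EE\norm{\nabla v_k-y_k}_{\Omega_k}^2$ and $T_k^2=\EE(t_k+\dots+t_{l-1})^2$. By Lemma \ref{lem-y},
\begin{equation}\label{w0}
\sum_k\varepsilon_k^2\lesssim B^2,\qquad\sum_kT_k^2\lesssim N^2\norm{\nabla u}^2 .
\end{equation}
Each point of $\Omega$ lies in $\Omega_k\cap\Omega_l$ with probability at least $1-d/8\ge1/2$. Since $v_k$ and $v_l$ do not depend on $\tau$,
\begin{equation}\label{w1}
\norm{\nabla(v_l-v_k)}^2\le2\,\EE\norm{\nabla(v_l-v_k)}_{\Omega_k\cap\Omega_l}^2\lesssim\varepsilon_k^2+\varepsilon_l^2+T_k^2 .
\end{equation}

Put $e=x^k-v_k=\sum_{j=k+1}^lc_j$. The first estimate of Lemma \ref{lem-relax} reads
\begin{equation}\label{w2}
\norm e_A^2+2Z_k^2\le-2\ip{\nabla v_k,\nabla e}.
\end{equation}
Let $e'=\sum_{j=k+5}^lc_j$. By Lemma \ref{lem-v},
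\[
|\ip{\nabla v_k,\nabla(e-e')}|\lesssim(\beta_k+\dots+\beta_{k+3})Z_k .
\]
Fix a Lipschitz function on the unit cube that has integral one and vanishes within distance $1/16$ of the boundary. Let $\eta$ be obtained by copying it, rescaled, to every cube of level $k$. Then $\EE\eta(x)=1$ for all $x$, $|\eta|\lesssim1$ and $\operatorname{Lip}(\eta)\lesssim h_k^{-1}$. Put
\[
e^\eta=\sum_{j=k+5}^l\mathcal I_j(\eta c_j),\qquad\text{so that}\quad\EE e^\eta=e' .
\]
Each summand belongs to $V_j\cap N_k$, and its gradient vanishes almost everywhere outside $\Omega_k$. By \eqref{b5},
\[
\norm{\nabla e^\eta}\lesssim\norm{\nabla e'}+\sum_j2^{k-j}\tn{c_j}_j\lesssim\norm{\nabla e}+Z_k .
\]
Applying \eqref{y2} to each summand, we find
\begin{align*}
|\ip{\nabla v_k,\nabla e'}|&\le\EE|\ip{\nabla v_k-y_k,\nabla e^\eta}|+\EE|\ip{y_k,\nabla e^\eta}|\\
&\lesssim\varepsilon_k(\norm{\nabla e}+Z_k)+N^{1/2}T_kZ_k .
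\end{align*}
Now \eqref{w2} gives $\norm{\nabla e}^2+Z_k^2\lesssim\beta_k^2+\dots+\beta_{k+3}^2+\varepsilon_k^2+NT_k^2$. We add \eqref{w1}, sum over $k$ and use \eqref{w0}.
\end{proof}

\begin{thm}\label{thm-dec}
For every $u\in V_L$ there are $v_j\in V_j$, $0\le j\le L$, with $v_L=u$ and
\[
\norm{v_0}_A^2+\sum_{j=1}^L\Big(\tn{v_j-v_{j-1}}_j^2+R_j(\nabla v_{j-1})^2+h_j^{-2}\norm{u-v_{j-1}}^2\Big)\le C\norm u_A^2 .
\]
The constant $C$ depends only on the structural constants and on an upper bound for $C_A$.
\end{thm}
\begin{proof}
By Lemma \ref{lem-v} it suffices to show $B\lesssim\norm{\nabla u}$. Let $N\ge5$, $0\le k<L-N$ and $l=k+N$. Write
\[
u=x^k+(v_l-x^k)+(u-v_l).
\]
We estimate the three terms by Lemma \ref{lem-relax}, Lemma \ref{lem-sub} and the second inequality in \eqref{beta1}, respectively. This gives
\[
\sum_{j=k}^{l-1}\beta_j^2\lesssim Z_k^2+\Big(\frac Nm+C_m\Big)\norm{\nabla(v_l-x^k)}^2+\beta_l^2 .
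\]
We sum over $k$. All but at most $2N$ of the indices $j=0,\dots,L$ occur exactly $N$ times on the left, and the others satisfy $\beta_j\lesssim\norm{\nabla u}$. By Lemma \ref{lem-window},
\[
B^2\le CN\norm{\nabla u}^2+C\Big(\frac1m+\frac{C_m}N\Big)\big(B^2+N^3\norm{\nabla u}^2\big),
\]
where $C\ge2$ is independent of $m$ and $N$. Choose $m\ge4C$ and then $N\ge4CC_m$. The term with $B^2$ on the right is absorbed by the left side.
\end{proof}

\section{Multilevel algorithms}\label{sec-alg}
\subsection{Algorithm definition}
A \emph{sweep} on level $j$ runs once through the basis of that level, in any order, and minimizes the energy error along each basis function. It is one pointwise Gauss--Seidel iteration for the Galerkin matrix of that level. Fix an integer $\nu\ge1$.
\begin{algorithm}[V-cycle]\label{alg}
Given an approximate solution in $W_h$:
\begin{enumerate}
\item Smooth: perform $\nu$ sweeps on each level, from the finest down to level $1$.
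\item Correct: solve the residual equation exactly in $V_0$.
\item Smooth: repeat the corrections of step 1 in reverse order.
\end{enumerate}
\end{algorithm}
This includes symmetric Gauss--Seidel smoothing, which is used in the experiments of \cite{LX}.

Let $X_1,\dots,X_J$ be the subspaces visited in steps 1 and 2, listed in order and with repetitions, so that $X_J=V_0$. Let $P_i$ be the $a_h$-orthogonal projection onto $X_i$. The error operator of Algorithm \ref{alg} is $\mathcal E^*\mathcal E$, where $\mathcal E=(I-P_J)\cdots(I-P_1)$. The Xu--Zikatanov identity \cite{XZ} states that
\begin{equation}\label{XZ}
\norm{\mathcal E^*\mathcal E}_A=1-\frac1K,\qquad
K=1+\sup_{\norm u_A=1}\ \min_{\substack{\sum u_i=u\\u_i\in X_i}}\ \sum_{i=1}^J\Big\lVert P_i\sum_{i'>i}u_{i'}\Big\rVert_A^2 .
\end{equation}

The additive counterpart is the BPX method with diagonal scaling. Its preconditioned operator is $\mathcal P=\sum_iP_i$, where the list is taken with $\nu=1$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $\mathcal P$, and put $\kappa=\lambda_{\max}/\lambda_{\min}$.

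\subsection{Convergence analysis}
The hidden constants again depend only on the structural constants.
\begin{thm}\label{thm-V}
Let Assumption \ref{ass} hold. There is a nondecreasing function $F:[1,\infty)\to[1,\infty)$, depending only on the structural constants, such that for the WG methods and for the conforming method
\[
C_A\lesssim K\le F(C_A).
\]
Hence, on any family of problems with fixed structural constants, Algorithm \ref{alg} converges uniformly if and only if $C_A$ is bounded.
\end{thm}
\begin{proof}
Let $u\in W_h$ with $\norm u_A=1$.

\emph{Upper bound.} Let $v_L$ be the minimizer in \eqref{CA} for $k=L$; in the conforming case $v_L=u$. Theorem \ref{thm-dec}, applied to $v_L$, gives
\[
u=(u-v_L)+\sum_{j=1}^L(v_j-v_{j-1})+v_0 .
\]
Assign the nodal components of each term to the first sweep of its level, zero to the other sweeps, and $v_0$ to $X_J$. If $X_i$ belongs to a level $j$ with $1\le j\le L$, then $\sum_{i'>i}u_{i'}$ is $v_{j-1}$ plus some of the nodal components of $v_j-v_{j-1}$. Each basis function is coupled to boundedly many others of its level. The contribution of level $j$ to \eqref{XZ} is therefore
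\[
\lesssim R_j(\nabla v_{j-1})^2+\tn{v_j-v_{j-1}}_j^2 .
\]
In the same way, by \eqref{wg}, level $L+1$ contributes $\lesssim\norm{v_L}_A^2+h_L^{-2}\norm{u-v_L}_h^2\lesssim C_A$. Theorem \ref{thm-dec} now yields $K\le F(C_A)$.

\emph{Lower bound.} Take the minimizing decomposition in \eqref{XZ}, and put $s_i=\sum_{i'\ge i}u_{i'}$. Since $(I-P_i)s_i=(I-P_i)s_{i+1}$,
\[
\norm{s_i}_A^2-\norm{s_{i+1}}_A^2=\norm{P_is_i}_A^2-\norm{P_is_{i+1}}_A^2 .
\]
Summation gives first $\sum_i\norm{P_is_i}_A^2\le K$, and then $\norm{s_i}_A^2\le K$ for every $i$. From $u_i=P_is_i-P_is_{i+1}$ we also get $\sum_i\norm{u_i}_A^2\le4K$.

Let $v\in V_k$ be the sum of the components of the levels $0,\dots,k$. It is one of the $s_i$, so $\norm{u-v}_A^2\le4K$. By \eqref{b1} and \eqref{wg}, the components of level $j$ add up to a function of weighted norm $\lesssim h_jK^{1/2}$. Hence $\norm{u-v}_h\lesssim h_kK^{1/2}$, and $C_A\lesssim K$.
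\end{proof}

\begin{rem}
The constant $C_A$ is a two-level quantity. Let $\mathcal A_h$ represent $a_h$ in the inner product of $\norm\cdot_h$. Consider the symmetric two-level method with an exact solve in $V_k$ and the smoother $\mathcal R=(\mathcal A_h+h_k^{-2})^{-1}$. Its contraction number is $1-1/K_k$, where \cite{FVZ}
\[
K_k=\sup_{\norm u_A=1}\min_{v\in V_k}\norm{u-v}_{\overline{\mathcal R}^{-1}}^2,\qquad\overline{\mathcal R}=2\mathcal R-\mathcal R\mathcal A_h\mathcal R .
\]
Since $\mathcal R\le\overline{\mathcal R}\le2\mathcal R$, we have $C_A/2\le\max_kK_k\le C_A$. Thus the V-cycle converges uniformly exactly when all these two-level methods do.
\end{rem}

\begin{thm}\label{thm-BPX}
In the setting of Theorem \ref{thm-V}, and with a function $F$ of the same kind,
\[
C_A+\log(1+C_I)\lesssim\kappa\le F(C_A)(1+C_I).
\]
Hence BPX is uniformly conditioned if and only if both $C_A$ and $C_I$ are bounded.
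\end{thm}
\begin{proof}
We use the standard identity $a_h(\mathcal P^{-1}u,u)=\min\sum_i\norm{u_i}_A^2$, where the minimum is over the decompositions $u=\sum_iu_i$, $u_i\in X_i$. It shows that $\lambda_{\max}$ is the best constant in $\norm{\sum_iu_i}_A^2\le\lambda_{\max}\sum_i\norm{u_i}_A^2$. In particular $\lambda_{\max}\ge1$.

\emph{Upper bound.} In this part the constants may depend on $C_A$. The decomposition in the preceding proof gives $\lambda_{\min}\gtrsim1$. Level $L+1$ adds only a bounded amount to $\lambda_{\max}$, so we consider $u=\sum_{j=0}^L\varphi_j$ with $\varphi_j\in V_j$. Put
\[
b^2=\norm{\varphi_0}_A^2+\sum_{j=1}^L\tn{\varphi_j}_j^2,\qquad v_j'=\varphi_0+\dots+\varphi_j .
\]
By \eqref{b1}, $\sum_jh_j^{-2}\norm{u-v_j'}^2\lesssim b^2$. Let $v_j$ be given by Theorem \ref{thm-dec}. Applying \eqref{CI} to $v_j'-v_j$ gives
\[
\sum_{j=1}^LR_j(\nabla v_{j-1}')^2\lesssim(1+C_I)(b^2+\norm u_A^2).
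\]
Consequently
\begin{align*}
\norm u_A^2&=\sum_{j=0}^L\norm{\varphi_j}_A^2+2\sum_{j=1}^L\ip{\nabla v_{j-1}',\nabla\varphi_j}\\
&\lesssim(1+C_I)^{1/2}\,b\,(b+\norm u_A),
\end{align*}
and $\lambda_{\max}\lesssim1+C_I$.

\emph{Lower bound.} Let $\norm u_A=1$, and choose a decomposition with $\sum_i\norm{u_i}_A^2\le\lambda_{\min}^{-1}\le\kappa$. The sum $v$ of its components of the levels $0,\dots,k$ satisfies $\norm v_A^2\le\kappa$ and $\norm{u-v}_h\lesssim h_k\kappa^{1/2}$. Hence $C_A\lesssim\kappa$.

If $u\ne0$ is $a_h$-orthogonal to $V_{L-1}$, at most two levels contribute to $a_h(\mathcal Pu,u)$. So $\lambda_{\min}\lesssim1$ and $\lambda_{\max}\lesssim\kappa$.

Finally, let $v\in V_k$ attain the maximum in \eqref{CI}. The usual inverse inequality on the elements of $\mathcal T_L$ gives $C_I\lesssim4^{L-k}$. By \eqref{inv},
\[
\norm{\nabla v}\lesssim R_j(\nabla v)+2^{j-k}C_I^{-1/2}\norm{\nabla v},\qquad k<j\le L .
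\]
Thus $R_j(\nabla v)\gtrsim\norm{\nabla v}$ for at least $\frac12\log_2C_I-C$ levels $j$. Since $a_h(\mathcal Pv,v)\gtrsim\sum_{j=1}^LR_j(\nabla v)^2$, we conclude that $\log(1+C_I)\lesssim\lambda_{\max}$.
\end{proof}

\begin{rem}
The Dirichlet condition may be imposed on any union of boundary faces of $\mathcal T_0$ only. In the proofs one then reads ``boundary'' as ``Dirichlet boundary'' and ``interior vertex'' as ``free vertex''. If the union is empty, the algorithms and the energy norm are taken modulo constants.
\end{rem}

\section{Examples}\label{sec-ex}
We give three analytical examples in the conforming case. In each we bound $C_A$ by means of Remark \ref{rem-P}.

\paragraph{Degenerate weights.} Let $\Omega$ be Lipschitz. Let $w_0$ be a $2$-admissible weight on $\mathbb R^d$, that is, $w_0\,dx$ is doubling and satisfies the $L^2$ Poincar\'e inequality on balls. This class contains $A_2$ and all powers $|x|^\alpha$ with $\alpha>-d$ \cite{HKM}. Suppose $w_0I\le\bm a\le\Lambda w_0I$, and let $w_T$ be the mean of $w_0$ over $T$.

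By doubling, $\int_Tp^2w_0$ is comparable to $\max_Tp^2\int_Tw_0$ for affine $p$ and for elements $T$ of any level. So the $L^2$ norms with weights $w$ and $w_0$ are equivalent on $V_L$, and $C_I$ is bounded. Next apply the Poincar\'e inequality on the balls $B(z,2h_j)$ to the zero extension of $u$. If $z\in\partial\Omega$, a fixed fraction of the mass of the ball lies outside $\Omega$. Hence $C_A$ is bounded. Both the V-cycle and BPX are therefore uniform, and the dependence on the number of levels in the quasi-uniform result of \cite{CNOS} can be removed.

\paragraph{A thin conducting layer.} Let $\Omega=(0,1)^2$. Let $\mathcal T_0$ consist of squares of side $1/8$ cut by parallel diagonals, and refine uniformly. Put $\ell=2^{-L}/8$ and $\Sigma=(0,1)\times(\frac12,\frac12+\ell)$. Take $\bm a=wI$, with $w=\varrho\ge1$ in $\Sigma$ and $w=1$ elsewhere.

For $z\in\mathcal N_j$ consider the rectangle $D=\Omega\cap(z+[-h_j,h_j]^2)$. If $z$ is interior and $D$ meets $\Sigma$, subtract from $u$ its mean over $D\cap\Sigma$. The Poincar\'e inequality on $D\cap\Sigma$ and the trace inequality on $D$ give $\norm{u-m_z(u)}_{\omega_z}\lesssim h_j\norm{\nabla u}_D$. If $z$ lies on a vertical side, integration along horizontal lines gives the same bound. In all other cases $w=1$ on $D$. Thus $C_A\lesssim1$, and the V-cycle converges uniformly in $\varrho$ and $L$.

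On the other hand, the hat function $v\in V_0$ at $(\frac12,\frac58)$ satisfies $\norm{\nabla v}^2\gtrsim\varrho\ell$ and $\norm v^2\lesssim1+\varrho\ell^3$. For $\varrho\ge\ell^{-3}$ we get $C_I\gtrsim4^L$, and so $\kappa\gtrsim L$. The conditions of Theorems \ref{thm-V} and \ref{thm-BPX} are therefore different.

\paragraph{A point contact.} Let $\Omega=(-1,1)^3$, with a fixed mesh $\mathcal T_0$ that resolves the octants. Let $w=\varrho\ge1$ in two opposite octants and $w=1$ in the others. The Poincar\'e inequality on the patch at the origin is not uniform in $\varrho$ and $L$. However, each octant $O$ has faces on $\partial\Omega$, so
\[
\norm u_{L^2(\omega_0\cap O)}\lesssim h_j\norm u_{L^6(O)}\lesssim h_j\norm{\nabla u}_{L^2(O)} .
\]
Every other patch has elements in at most one of the two octants with $w=\varrho$, and is handled by the usual local inequalities. Thus $C_A$ is bounded, and Theorem \ref{thm-V} applies although the patchwise condition fails.

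\appendix
\section{Appendix: Proof of Lemma \ref{lem-sub}}\label{app-sub}
The argument is a quantitative form of Mazur's averaging of a weakly convergent sequence. Let $\norm{\nabla\zeta}=1$. For $k\le i<l$, apply Lemma \ref{lem-relax}, up to level $L$, to the approximation of $\zeta$ in $V_i$ given by \eqref{CA}. Call the result $\zeta_i$, and put $e_i=\zeta-\zeta_i$. Then
\begin{equation}\label{A1}
\norm{e_i}_A+h_i^{-1}\norm{e_i}\lesssim1,\qquad\sum_{j=i}^{L-1}\beta_j(\zeta_i)^2\lesssim1 .
\end{equation}

Consider the eigenvalue problem $\ip{\nabla e,\nabla v}=\lambda(e,v)$ on $V_L$. For $j\in\mathbb Z$, let $\Theta_j$ be the spectral projection for $\lambda\le h_j^{-2}$. Then $\norm{\Theta_je}_A\le h_j^{-1}\norm e$ and $\norm{e-\Theta_je}\le h_j\norm e_A$. By \eqref{beta1}, for every integer $J$,
\begin{equation}\label{A2}
\beta_j(e)\lesssim\norm{\Theta_Je}_A+2^{j-J}\norm e_A .
\end{equation}

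Put $p_s=m(2m^2)^s$. For each $i$, orthogonality gives $\sum_{s\ge0}\norm{(\Theta_{i+p_{s+1}}-\Theta_{i+p_s})e_i}_A^2\lesssim1$. Hence there is $s<m^2$ such that, with $p=p_s$,
\begin{equation}\label{A3}
\sum_{i=k}^{l-1}\gamma_i\lesssim\frac{l-k}{m^2},\qquad\gamma_i:=\norm{(\Theta_{i+2m^2p}-\Theta_{i+p})e_i}_A^2 .
\end{equation}
Divide $\{k,\dots,l-1\}$ into consecutive blocks of length $m^2p$ and a shorter remainder. By \eqref{beta1}, the remainder contributes $\lesssim C_m:=m^3(2m^2)^{m^2}$.

Consider a block with first index $i_0$. Let $I$ be the set of its first $mp$ indices, and put
\[
e=\frac1{mp}\sum_{i\in I}e_i,\qquad J=i_0+2m^2p .
\]
For $i\in I$ we have $i+p\le J\le i+2m^2p$, and we split
\[
\Theta_Je_i=\Theta_{i-p}e_i+(\Theta_{i+p}-\Theta_{i-p})e_i+(\Theta_J-\Theta_{i+p})e_i .
\]
The first term has energy norm $\lesssim2^{-p}\le2^{-m}$, by \eqref{A1}. The third has energy norm at most $\gamma_i^{1/2}$. Each eigenvalue occurs in the middle term for at most $2p$ indices $i$, so the sum of the middle terms has squared energy norm $\lesssim mp^2$. Therefore
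\[
\norm{\Theta_Je}_A^2\lesssim\frac1m+\frac1{mp}\sum_{i\in I}\gamma_i .
\]

The indices $j\in I$ contribute $\lesssim mp$ to $\sum_j\beta_j(\zeta)^2$. For the other indices of the block we use $\beta_j(\zeta)\le\beta_j(\zeta-e)+\beta_j(e)$. The function $\zeta-e$ is the average of the $\zeta_i$, $i\in I$, so by \eqref{A1} and convexity it contributes $\lesssim1$. By \eqref{A2}, $e$ contributes $\lesssim m^2p\norm{\Theta_Je}_A^2+1$. The whole block thus contributes $\lesssim mp+m\sum_{i\in I}\gamma_i$. There are at most $(l-k)/(m^2p)$ blocks, and \eqref{A3} completes the proof. \qed

\section{Appendix: Proof of Lemma \ref{lem-loc}}\label{app-loc}
Fix $j$ with $k<j\le k+n$. The hidden constants below do not depend on $n$ or on the parameter $\delta$, both of which are chosen at the end. Put
\[
\rho=h_j/h_k,\qquad X=\norm{\nabla g}_{U^+},\qquad\Delta_j^2=\norm{\nabla(g-\psi_j)}_{U^+}^2+h_j^{-2}\norm{\psi_j}_{U^+}^2 .
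\]
Let $\mathcal Z$ be the set of $z\in\mathcal N_j$ within distance $2h_k$ of $U$, and put
\[
O_j^2=h_j^{-2}\sum_{z\in\mathcal Z}\norm{g-m_z(g)}_{\omega_z}^2 .
\]

\emph{Step 1: reduction to $O_j$.} Let $\eta=\max\{0,1-\dist(\cdot,U)/h_k\}$ and $\varphi=\mathcal I_j(\eta(g-\Pi_jg))$. Every element of $\mathcal T_j$ that meets the support of $\eta$ has its vertices in $\mathcal Z$. By \eqref{b4}, \eqref{b5} and \eqref{b2},
\[
\tn\varphi_j\lesssim X,\qquad\norm{\nabla\varphi-\eta\nabla(g-\Pi_jg)}\lesssim\rho X,\qquad\norm{\eta\nabla\Pi_jg}\lesssim O_j .
\]
All these functions are supported in $U^+$. Hence
\begin{equation}\label{B1}
\norm{\nabla g}_U^2\le\ip{\nabla g,\eta\nabla g}\lesssim X\big(R_j(\nabla g;U^+)+O_j+\rho X\big).
\end{equation}

\emph{Step 2: test functions.} Let $\lambda_y$, $y\in\mathcal N_k$, denote the hat functions of level $k$, including those of boundary vertices. There is a structural constant $C_0$ such that each $\lambda_y$ varies by at most $C_0\rho$ on any patch of level $j$. Let $0<\delta<1/4$ satisfy $\delta+C_0<1/\delta$. Define the exceptional set
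\[
\mathcal X_j=\{x:\ \delta\rho<\lambda_y(x)\le\rho/\delta\text{ for some }y\in\mathcal N_k\}.
\]
A given point belongs to $\mathcal X_j$ for $\lesssim\log(1/\delta)$ values of $j$.

Let $\sigma$ be a nonempty set of vertices of an element of $\mathcal T_k$. Let $\omega_\sigma$ be the union of the elements of $\mathcal T_k$ that contain $\sigma$. Put
\[
\theta_\sigma=8C_0\rho\max_{y,y'\in\sigma}|g(y)-g(y')|,\qquad\eta_\sigma=\min\Big\{1,\frac\delta\rho\min_{y\in\sigma}\lambda_y\Big\},
\]
\[
\Phi_\sigma=\theta_\sigma\eta_\sigma\exp(\mathrm ig/\theta_\sigma),
\]
with $\Phi_\sigma=0$ if $\theta_\sigma=0$. The function $\eta_\sigma$ vanishes outside $\omega_\sigma$. On $\omega_\sigma$ we have $\theta_\sigma\lesssim h_j|\nabla g|$ and $|\nabla\eta_\sigma|\lesssim\delta/h_j$.

If $\theta_\sigma\ne0$, then $\sigma$ contains an interior vertex, so $\eta_\sigma=0$ on $\partial\Omega$. The real and imaginary parts of
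\[
\widetilde\Phi_\sigma=\mathcal I_L\big(\theta_\sigma\eta_\sigma\exp(\mathrm i(g-\psi_j)/\theta_\sigma)\big)
\]
then belong to $V_L$. On each element of $\mathcal T_L$ in $\omega_\sigma$, the function being interpolated has Lipschitz constant $\lesssim\delta|\nabla g|+|\nabla(g-\psi_j)|$. It differs from $\Phi_\sigma$ by at most $|\psi_j|$. We apply \eqref{poinc} to $\widetilde\Phi_\sigma$ and \eqref{b3} to $\Phi_\sigma-\widetilde\Phi_\sigma$. Since $h_L\le h_j$, this gives
\begin{equation}\label{B2}
\osc_j(\Phi_\sigma)\lesssim\delta\norm{\nabla g}_{\omega_\sigma}+\norm{\nabla(g-\psi_j)}_{\omega_\sigma}+h_j^{-1}\norm{\psi_j}_{\omega_\sigma}.
\end{equation}

\emph{Step 3: increments of $g$.} Put $\gamma=(\delta+1_{\mathcal X_j})|\nabla g|$. For $x\notin\mathcal X_j$ let $\sigma(x)=\{y:\lambda_y(x)>\rho/\delta\}$. This set is nonempty, because some $\lambda_y(x)$ is at least $1/4$. Let $z\in\mathcal Z$, and let $x,x'\in\omega_z$ lie in the interiors of elements. We claim that
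\begin{equation}\label{B3}
|g(x)-g(x')|\lesssim h_j\big(\gamma(x)+\gamma(x')\big)+|\Phi_{\sigma(x)}(x)-\Phi_{\sigma(x)}(x')|,
\end{equation}
where the last term is present only if $x,x'\notin\mathcal X_j$.

If both points lie in $\mathcal X_j$, we compare $g(x)$ and $g(x')$ with $g(z)$. Otherwise we may assume $x\notin\mathcal X_j$. Write $\sigma=\sigma(x)$. For $y\in\sigma$ we have $\lambda_y>\delta\rho$ on all of $\omega_z$, so $\omega_z\subset\omega_\sigma$. Fix $y_0\in\sigma$. Then
\[
g(x)-g(x')=\sum_y\big(g(y)-g(y_0)\big)\big(\lambda_y(x)-\lambda_y(x')\big)=A_1+A_2,
\]
where $A_1$ collects the terms with $y\in\sigma$. We have $|A_1|\le\theta_\sigma/2$. For $y\notin\sigma$,
\[
\lambda_y(x)\le\delta\rho,\qquad\lambda_y(x')\le\big(\delta+C_01_{\mathcal X_j}(x')\big)\rho .
\]
Indeed, if $x'\notin\mathcal X_j$, then $\lambda_y(x')\le(\delta+C_0)\rho<\rho/\delta$ forces $\lambda_y(x')\le\delta\rho$. Moreover $|g(y)-g(y_0)|\le h_k|\nabla g(x)|$ whenever $\lambda_y(x)>0$, and likewise for $x'$. Thus $|A_2|\lesssim h_j(\gamma(x)+\gamma(x'))$.

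If $x'\in\mathcal X_j$, then $\theta_\sigma\lesssim h_j\gamma(x')$, and \eqref{B3} follows. It also follows if $|A_2|\ge\theta_\sigma/2$. In the remaining case $\eta_\sigma(x)=\eta_\sigma(x')=1$ and $|g(x)-g(x')|\le\theta_\sigma$. Hence $|g(x)-g(x')|\le2|\Phi_\sigma(x)-\Phi_\sigma(x')|$. This proves \eqref{B3}.

For a boundary vertex $z\in\mathcal Z$ we have instead
\begin{equation}\label{B4}
|g(x)|\lesssim h_j\gamma(x),\qquad x\in\omega_z .
\end{equation}
This is clear for $x\in\mathcal X_j$, since $g(z)=0$. If $x\notin\mathcal X_j$, then $\lambda_y(z)>0$ for every $y\in\sigma(x)$. These vertices therefore lie on $\partial\Omega$, and $g(x)=\sum_{y\notin\sigma(x)}(g(y)-g(y_0))\lambda_y(x)$. This gives \eqref{B4}.

\emph{Step 4: conclusion.} For an interior vertex $z$ and any real or complex function $v$,
\[
\norm{v-m_z(v)}_{\omega_z}^2=\frac1{2\mu(\omega_z)}\int_{\omega_z}\int_{\omega_z}|v(x)-v(x')|^2\,d\mu(x)\,d\mu(x').
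\]
The sets $\omega_\sigma$ that occur in \eqref{B3} lie in $U^+$ and have bounded overlap. From \eqref{B3}, \eqref{B4} and \eqref{B2} we obtain
\[
O_j^2\lesssim\norm\gamma_{U^+}^2+\sum_{\omega_\sigma\subset U^+}\osc_j(\Phi_\sigma)^2\lesssim\delta^2X^2+\norm{\nabla g}_{\mathcal X_j\cap U^+}^2+\Delta_j^2 .
\]
We insert this in \eqref{B1} and average over $j=k+1,\dots,k+n$. The bound on the overlap of the sets $\mathcal X_j$ gives
\[
\norm{\nabla g}_U^2\lesssim\Big(\delta+\sqrt{\frac{\log(1/\delta)}n}+\frac1n\Big)X^2+\frac Xn\sum_{j=k+1}^{k+n}\big(R_j(\nabla g;U^+)+\Delta_j\big).
\]
Choose $\delta$ small and then $n$ large, so that the first term, with its hidden constant, is at most $X^2/16$. Young's inequality applied to the second term completes the proof. \qed

\end{document}
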